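# The Number of Links Needed for LQG Control under Delay-dependent Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network may sell a control loop several links, with delays $1,\dots,D$ and prices that fall with the delay. Maity, Mamduhi, Hirche, Johansson and Baras reduced the choice among such links to a mixed integer program, and observed that its solutions mostly use two of them. In this article we determine how far this simplification extends, for offline schedules and the long-run average of LQG cost plus price. With perfect state measurements, two links are exactly optimal. When raw outputs are transmitted, the best $K$ links lose a factor whose worst case over plants and prices is, up to absolute constants,
$$D^{1/K}\Big(\frac1K+\frac{K}{K+\ln D}\Big).$$
To come within any fixed factor larger than one of the optimum, order $\log D$ links suffice. In the worst case, that many are needed even for a double integrator with a velocity-dominated sensor and cheap control. For first-order plants with process noise, two links are always within an absolute factor of the optimum.

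## I. Introduction

When latency is sold as a service, the designer of a networked control system must decide which samples deserve a fast link. Both the designer and the provider also need to know how many grades of latency are worth having. If a few grades always suffice, the switching problem can be restricted to them in advance.

The LQG problem with priced delay links was formulated in [1]. For perfect state measurements, it is shown there that control and switching separate, and that the schedule solves a mixed integer linear program (MILP). The simulations in [1] use mainly two of five links, and the reason is left open. The model is extended to several loops in [2], where an extension to noisy measurements is also mentioned. Partially observed plants are treated in [3], with a sensor that sends quantized innovations at quantizer-dependent delays.

Simple schedules are known to be optimal in related problems where only the newest sample matters. Periodic sampling is optimal for LQG control with one kind of costly state measurement [4]. Renewal arguments solve age-of-information problems in which the sender also chooses the age of the transmitted sample [5]. With raw outputs, older samples remain informative, and the estimator must keep track of which ones have arrived [6].

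The choice of a small set of service tiers has been studied in networking [7] and in queueing economics [8]. Those models do not include a plant, whose dynamics make the value of one packet depend on the delays of the others. To our knowledge, the loss caused by limiting the number of latency tiers in a control loop has not been quantified.

In this article we first explain the observation of [1], by a renewal argument of the kind used in [4], [5] (Theorem 1). The main results show where it ends. Theorem 2 gives matching upper and lower bounds on the long-run loss of $K$-link offline schedules under output measurements, for all $D$ and $K$. In particular, two links can lose a factor of order $\sqrt D$. Theorem 3 shows that the loss is unbounded already among plants of order two, and Proposition 1 shows that it is bounded among first-order plants with process noise. Finally, Proposition 2 finds a loss of order $T^{1/K}$ over a horizon $T$, for each fixed $K$, in the perfect-state model of [1] itself. In all lower bounds the plant and prices may depend on $K$ and on $D$ or $T$.

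## II. Problem Formulation

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n. \tag{1}$$
The variables $x_0,w_k,v_k$ are independent, centered and Gaussian, with covariances $\Sigma_0,W,V\succeq0$. The model of [1] has $C=I$ and $V=0$.

There are $D\ge2$ links, with prices $\lambda_1>\dots>\lambda_D>0$. A *schedule* is a deterministic sequence $d_k\in\{1,\dots,D\}$. The sample $y_k$ reaches the controller at time $k+d_k$, at the price $\lambda_{d_k}$. As in [1], every sample must be sent, and sending it on a second link is never useful. Over a horizon $T$ the cost is
$$\mathsf E\Big[\sum_{t=0}^{T-1}\big(x_t^\top Q_1x_t+u_t^\top Ru_t+\lambda_{d_t}\big)+x_T^\top Q_2x_T\Big],$$
with $Q_1,Q_2\succeq0$ and $R\succ0$.

Throughout, $(A,B)$ is controllable, and $(A,C)$ and $(A,Q_1^{1/2})$ are detectable. The Kalman filter starts in steady state: for $u=0$, $\operatorname{Cov}(x_k\mid y_0,\dots,y_{k-1})=\Sigma_0$ for all $k$.

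For a fixed schedule, standard LQG theory gives the optimal cost
$$\operatorname{tr}(P_0\Sigma_0)+\sum_{t=0}^{T-1}\Big[\operatorname{tr}(P_{t+1}W)+\operatorname{tr}(\tilde P_t\Sigma_t)+\lambda_{d_t}\Big]. \tag{2}$$
Here $P_t$ solves the control Riccati recursion with $P_T=Q_2$, and $\tilde P_t=Q_1+A^\top P_{t+1}A-P_t\succeq0$. The matrix $\Sigma_t$ is the controller's error covariance, which does not depend on the control law. As $T-t\to\infty$, $P_t$ and $\tilde P_t$ converge geometrically to limits $P$ and $\tilde P$.

At time $t$ the controller holds every sample of age at least $D$, and the samples whose ages lie in
$$S_t=\{a\in\{1,\dots,D-1\}:\ d_{t-a}\le a\}.$$
For $t\ge D$, the covariance $\Sigma_t$ is a function $\Sigma(S_t)$ of this set alone. The long-run cost of a schedule is therefore
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=D}^{T-1}\big[f(S_t)+\lambda_{d_t}\big],\qquad f(S)=\operatorname{tr}(PW)+\operatorname{tr}\big(\tilde P\,\Sigma(S)\big). \tag{3}$$
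The function $f$ is nonnegative and does not increase when $S$ is enlarged.

Let $J_K$ be the least value of (3) among schedules that use at most $K$ distinct links, and let $J^*=J_D$. For each set of links, minimizing (3) is a minimum mean cycle problem on a finite graph. Thus $J_K$ is attained by a periodic schedule, and we need only consider periodic schedules. The *worst-case loss* is
$$\mathcal L(D,K)=\sup\frac{J_K}{J^*},$$
where the supremum is over all plants, weights and prices as above.

**Remark 1.** The $K$ links are chosen with full knowledge of the plant and the prices. Our lower bounds therefore apply to every rule for choosing them.

## III. Switching with a Limited Number of Links

### A. State Measurements

If $C=I$ and $V=0$, only the age $a$ of the newest received sample matters. Then $f$ equals
$$F(a)=\operatorname{tr}(PW)+\sum_{j=0}^{a-1}\operatorname{tr}\big(\tilde PA^jW(A^j)^\top\big).$$

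**Theorem 1.** *Let $C=I$ and $V=0$. Then*
$$J_2=J^*=\lambda_D+\min_{1\le d\le p\le D}\frac{\lambda_d-\lambda_D+\sum_{a=d}^pF(a)}{p-d+1}. \tag{4}$$
*If $(d^*,p^*)$ is a minimizer, it is optimal to use link $d^*$ once every $p^*-d^*+1$ steps and link $D$ otherwise.*

*For fixed plant, weights and prices, this schedule minimizes (2) up to an additive constant independent of $T$. If $d^*$ is unique, then every minimizer of (2) uses links other than $d^*$ and $D$ a number of times that is bounded independently of $T$.*

*Proof.* See Appendix A. ∎

This accounts for the two-link pattern in [1]. For the long-run cost, it also replaces the MILP by a comparison of $O(D^2)$ numbers.

### B. Output Measurements

Define
$$\Psi(N,K)=N^{1/K}\Big(\frac1K+\frac K{K+\ln N}\Big).$$

**Theorem 2.** *For all $D\ge2$ and $K\ge1$,*
$$\frac1{32}\,\Psi(D,K)\le\mathcal L(D,K)\le260\,\Psi(D,K).$$

The upper bound depends neither on the order of the plant nor on the spread of the prices. It rests on two operations, each of which only makes samples arrive earlier.

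**Lemma 1 (folding).** *For every $N\ge1$ there is a schedule of period $N$ whose cost is at most $(1+D/N)J^*$.*

*Proof.* Extend an optimal periodic schedule to all integer times, and fix $\tau$. The sets $S_\tau,\dots,S_{\tau+N-1}$ depend only on the decisions in the window $[\tau-D+1,\tau+N-2]$. This window has $N+D-2\ge N$ elements. Put
$$d'_k=\min\{d_j:\ j\text{ in the window},\ j\equiv k \pmod N\}.$$
Then $S'_t\supseteq S_t$ for $\tau\le t<\tau+N$. Moreover, one period of $d'$ has a total price no larger than that of the window. Hence
$$N\,J(d')\le\sum_{t=\tau}^{\tau+N-1}f(S_t)+\sum_{j=\tau-D+1}^{\tau+N-2}\lambda_{d_j}.$$
The average of the right side over $\tau$ is at most $(N+D)J^*$, so some $\tau$ gives the claim. ∎

**Lemma 2 (rounding).** *Given links $d_1,\dots,d_N$ and $K\ge1$, there are links $d'_k\le d_k$, taking at most $K$ values, such that*
$$\sum_k\lambda_{d'_k}\le130\,\Psi(N,K)\sum_k\lambda_{d_k}.$$
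*If $0<\varepsilon<1$ and $K\ge1+\ln(N/\varepsilon)/\ln(1+\varepsilon)$, the factor $130\,\Psi(N,K)$ can be replaced by $1+2\varepsilon$.*

*Proof.* See Appendix B. ∎

Apply Lemma 1 with $N=D$, and then apply Lemma 2 to one period. Rounding does not increase any $f(S_t)$, so the upper bound of Theorem 2 follows. The lower bound is proved in Section IV-A.

### C. Plants of Low Order

The plants of Section IV-A have an order that grows with $D$. A polynomial loss also occurs at fixed order, with one input and one output.

Write $\Delta z_k=z_k-z_{k-1}$, and let $\omega_k$ be unit white Gaussian noise. For integers $r,m\ge1$ and $n=r+m$, consider the chain of integrators
$$\Delta^nz_{k+1}=u_k+\omega_{k+1},\qquad y_k=(\Delta+\eta)^rz_k, \tag{5}$$
with stage cost $z_k^2+\eta u_k^2$. For $r=m=1$ this is a double integrator whose sensor reads the velocity plus $\eta$ times the position.

**Theorem 3.** *Suppose $2r-1\le2m(2m+1)$, and let*
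$$\alpha=\frac{2m}{2m+1}\cdot\frac{2r-1}{2n-1}.$$
*There is $c>0$, depending only on $r$ and $m$, with the following property. For all $D\ge2$ and $K\ge1$ there are prices and $\eta>0$ for which the plant (5) satisfies*
$$\frac{J_K}{J^*}\ge c\,\max\Big\{\frac{D^{\alpha/K}}{K},\ D^{\alpha/(2K)}\Big\}.$$

*Proof.* See Section IV-B. ∎

The double integrator has $\alpha=2/9$, so two links can lose a factor of order at least $D^{1/9}$. Taking $m=\lceil\sqrt{n/2}\rceil$ gives $\alpha=1-O(n^{-1/2})$. Thus integrator chains approach the exponent $1/K$ of Theorem 2.

**Corollary 1.** *Fix $\Gamma>1$. As $D\to\infty$, the least $K$ that guarantees $J_K\le\Gamma J^*$ for all plants and prices is $\Theta(\log D)$. The same holds if only plants of order two are admitted.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)(1+2\varepsilon)\le\Gamma$, and use Lemmas 1 and 2 with $N=\lceil D/\varepsilon\rceil$. Conversely, Theorem 3 with $r=m=1$ requires $cD^{1/(9K)}\le\Gamma$. ∎

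No such growth occurs at order one.

**Proposition 1.** *If $n=1$ and $W>0$, then $J_2\le64J^*$ for every sensor, every $D$ and all prices.*

*Proof.* See Appendix D. ∎

## IV. Worst-case Examples

Both examples divide the links into classes $0,\dots,M$, from fast to slow. Class $i$ has a representative delay $\delta_i$ and a period $g_i$, where $g_{i+1}$ divides $g_i$ and $g_M=1$. The *nested schedule* is
$$d_k=\delta_i,\quad\text{where $i$ is the least index such that } g_i\mid k. \tag{6}$$
Under (6), the controller at time $t$ holds every sample whose age satisfies $a\ge\delta_i$ and $a\equiv t\pmod{g_i}$.

Prices will be roughly proportional to $g_i$, so that (6) spends a similar amount on each class. The plants are chosen to need sparse recent data and dense older data at the same time.

### A. Example 1: Shift Registers

Fix integers $b\ge2$ and $M\ge1$ with $1+b+\dots+b^M\le D$. Put
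$$g_i=b^{M-i},\qquad \delta_0=1,\qquad \delta_{i+1}=\delta_i+g_i\quad(i<M).$$
Then $\delta_M\le D$. Class $i<M$ is the interval $I_i=[\delta_i,\delta_{i+1})$, and class $M$ is $[\delta_M,D]$. A link $d$ of class $i$ has price $g_i+\eta/d$.

For each $i<M$ the plant has a shift register, driven by its own unit white noise $\omega^i$. When $u=0$, the register holds $(\omega^i_k,\dots,\omega^i_{k-\delta_{i+1}})$. The sensor reads its first $g_i$ cells without noise. The matrix $Q_1$ puts weight $b^{M+1}$ on its last cell and zero on the others. Take $B=I$, $R=\eta I$ and $\Sigma_0=W$. The assumptions of Section II hold, since $A$ is nilpotent and past outputs reveal all past noise.

The input $u=-Ax$ shows that $Q_1\preceq P\preceq Q_1+\eta A^\top A$. Hence, as $\eta\to0$, $f(S)$ tends to $\operatorname{tr}\big(Q_1(A\Sigma(S)A^\top+W)\big)$, the weighted error in predicting $x_{t+1}$. The last cell of register $i$ at time $t+1$ is $\omega^i_{t+1-\delta_{i+1}}$. This variable appears in $y_{t-a}$ exactly when $a\in I_i$. The limit is therefore
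$$f(S)=b^{M+1}\cdot\#\{i<M:\ S\cap I_i=\varnothing\}.$$
Both $J_K$ and $J^*$ are continuous in $f$ and in the prices, so we compute at $\eta=0$.

Under (6), $S_t$ meets every $I_i$, and class $i$ has frequency at most $1/g_i$. Thus
$$J^*\le M+1.$$

Now take a periodic schedule that uses exactly the classes $j_1<\dots<j_\kappa$, where $\kappa\le K$. If $j_1>0$, then $S_t$ never meets $I_0$, and $J\ge b^{M+1}$.

Suppose instead that $j_1=0$. Put $j_{\kappa+1}=M+1$, $g_{M+1}=0$ and $n_l=j_{l+1}-j_l$. Let $\phi_l$ be the total frequency of the classes $j_1,\dots,j_l$. For $l<\kappa$, let $i=j_{l+1}-1$, and let $e_l$ be the fraction of times at which $S_t\cap I_i=\varnothing$. Only the classes $j_1,\dots,j_l$ can deliver a sample with age in $I_i$. A union bound over these $g_i$ ages gives
$$1-e_l\le g_{j_{l+1}-1}\,\phi_l .$$
This inequality also holds for $l=\kappa$, with $e_\kappa=0$. By summation by parts, the average price is
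$$\sum_l(g_{j_l}-g_{j_{l+1}})\phi_l\ \ge\ \frac12\sum_lg_{j_l}\phi_l\ \ge\ \frac12\sum_lb^{n_l-1}(1-e_l).$$
The average of $f$ is at least $b^{M+1}\sum_le_l$. Consequently
$$J\ge\frac12\sum_{l=1}^\kappa b^{n_l-1},\qquad\text{where }\ \sum_{l=1}^\kappa n_l=M+1. \tag{7}$$

*Proof of the lower bound in Theorem 2.* We make two choices of $b$ and $M$.

First let $M=K$ and $b=\lfloor(D/2)^{1/K}\rfloor$. Suppose $b\ge2$. Then the construction is admissible, and $b\ge D^{1/K}/4$. In (7) some $n_l$ is at least two, so $J_K\ge b/2$. This gives
$$\mathcal L(D,K)\ge\frac{D^{1/K}}{16K}. \tag{8}$$
If $b<2$, then $D^{1/K}<4$, and (8) follows from $\mathcal L\ge1$.

Next suppose $K\le\ln D$, so that $D\ge3$. Let $b=2$ and $M+1=\lfloor\log_2(D+1)\rfloor$. Then $2^{M+1}\ge D/2$ and $M+1\le2\ln D$. By convexity, (7) gives
$$J\ge\frac\kappa4\,2^{(M+1)/\kappa}\ge\frac\kappa8D^{1/\kappa}\ge\frac K8D^{1/K}.$$
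The last step holds because $\kappa D^{1/\kappa}$ decreases on $[1,\ln D]$. The same bound holds when $j_1>0$, since then $J\ge D/2$. Hence
$$\mathcal L(D,K)\ge\frac{D^{1/K}}{16}\cdot\frac K{K+\ln D}. \tag{9}$$
For $K>\ln D$, the right side of (9) is below one, so (9) holds as well. Averaging (8) and (9) completes the proof. ∎

**Remark 2.** The bound also holds with a noisy full-state sensor. Take $C=I$, with independent noise of variance $\eta$ on the cells read above and $1/\eta$ on the others, and take the corresponding steady-state $\Sigma_0$. Each noise variable is read finitely many times, so $f$ has the same limit.

### B. Example 2: Chain of Integrators

Realize (5) with the state $x=(z,\Delta z,\dots,\Delta^{n-1}z)^\top$. Then $A$ has ones on and above the diagonal, $B$ is a column of ones, and $W=BB^\top$. Take $\Sigma_0=W$. For $\eta>0$ the realization is controllable, and it is observable both from $y$ and from $z$. The outputs depend on the noise through a triangular matrix with diagonal $(1+\eta)^r$. Thus past outputs reveal past noise, and the filter starts in steady state.

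The input that keeps $z_k=0$ for $k\ge1$ brings the noiseless state to zero in $n$ steps. Hence $P\to Q_1$ as $\eta\to0$. The received outputs remain linearly independent forms in the noise at $\eta=0$, so conditional variances are continuous there. It follows that $f(S)\to\varphi(S)$, where $\varphi(S)$ is the conditional variance of $z_{t+1}$ when $u=0$ and $y=\Delta^rz$. It suffices to prove Theorem 3 with $\varphi$ in place of $f$.

Fix integers $b\ge2$ and $M\ge1$ with $b^{(2n-1)M}\le D$. Put
$$\gamma=b^{2r-1},\qquad g_i=\gamma^{M-i},\qquad \delta_i=g_0\,b^{2mi},\qquad G=\gamma^{2m/(2m+1)}.$$
Then $\delta_M\le D$, and the number
$$E=g_i^{2m}\,\delta_{i+1}^{2r-1}$$
is the same for all $i<M$. The classes are $[1,\delta_1),[\delta_1,\delta_2),\dots,[\delta_M,D]$. A link $d$ of class $i$ has price $Eg_i(1+1/d)$, which is strictly decreasing in $d$.

Here and in Appendix C, the symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $r$ and $m$.

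**Lemma 3.** *With $f=\varphi$, the nested schedule has $J\lesssim(M+1)E$. A periodic schedule that leaves $U$ classes unused has $J\gtrsim UEG$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.* For $M\ge K$, Lemma 3 gives
$$\frac{J_K}{J^*}\gtrsim\frac{M+1-K}{M+1}\,G.$$
Choose $b=\lfloor D^{1/((2n-1)M)}\rfloor$. If $b\ge2$, then $G=b^{(2n-1)\alpha}\gtrsim D^{\alpha/M}$. If $b=1$, then $D^{\alpha/M}\lesssim1$, and the trivial bound $J_K\ge J^*$ suffices. The choices $M=K$ and $M=2K$ give the two terms in the theorem. ∎

## V. Conclusion

With perfect state measurements, one periodically used link together with the slowest link is optimal in the long run, which explains the simulations of [1]. With raw outputs, no fixed number of links gives a bounded loss over all plants and prices. We determined the worst-case loss of $K$ links up to absolute constants. For any fixed approximation factor, order $\log D$ links are sufficient, and in the worst case they are necessary already at plant order two.

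## VI. Discussion

### A. Finite Horizon

The additive constant in Theorem 1 depends on the problem data. If the plant and prices may vary with the horizon, two links fail even under perfect state measurements. Let $J_K^T$ and $J^T$ be the minima of (2) with and without the restriction to $K$ links.

**Proposition 2.** *For every plant, $J_K^T\le130\,\Psi(T,K)\,J^T$. Conversely, let $K\ge1$ and $T=(K+1)b^K$ for an integer $b\ge2$. There is an instance with $C=I$, $V=0$ and $D=K+1$ such that*
$$\frac{J_K^T}{J^T}\ge\frac{T^{1/K}}{4(K+1)}.$$

*Proof.* See Appendix E. ∎

### B. Scope

The lower bounds in Theorems 2 and 3 concern a sensor that forwards raw outputs. If it instead transmits its local Kalman estimate, the stage cost depends only on the newest received packet, and the proof of Theorem 1 applies again. Local filtering thus reduces the worst-case number of links needed from order $\log D$ to two.

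We have not determined the best exponent at a fixed plant order $n\ge2$, and we have not optimized the constants. Schedules that react to measurements not yet received by the controller are outside the model, as they are in [1].

## VII. Appendix

### A. Proof of Theorem 1

Let $\rho$ be the right side of (4), and let $a_t\le D$ be the age of the newest received sample. The error covariances take finitely many values, and $\sum_t\|P_t-P\|$ is bounded independently of $T$. Hence (2) equals
$$\sum_{t=D}^{T-1}\big[F(a_t)+\lambda_{d_t}\big]+O(1),$$
uniformly in $T$ and in the schedule.

Divide $[D,T-1]$ into maximal runs on which the newest sample stays the same. Every run except possibly the first begins when that sample arrives. If the sample used link $d$, the ages in the run are $d,d+1,\dots,p$ for some $p\le D$. Different runs belong to different samples. Therefore (2) minus $T\rho$ equals
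$$\sum_{\text{runs}}\Big[\lambda_d-\lambda_D+\sum_{a=d}^pF(a)-(p-d+1)(\rho-\lambda_D)\Big]+\sum_{\text{other samples}}(\lambda_{d_k}-\lambda_D)+O(1), \tag{10}$$
where the first run is absorbed in the error term. Every summand is nonnegative, so every schedule costs at least $T\rho-O(1)$.

Under the schedule in the theorem, the ages are eventually bounded by the periodic sequence $d^*,\dots,p^*$. Since $F$ is nondecreasing, its cost is at most $T\rho+O(1)$. This proves (4) and the additive guarantee.

For a minimizer of (2), the two sums in (10) are consequently $O(1)$. If $d^*$ is unique, each use of a link outside $\{d^*,D\}$ contributes at least a fixed positive amount to them. The number of such uses is therefore bounded. ∎

### B. Proof of Lemma 2

We use a randomly shifted geometric grid, a standard device in approximation algorithms; see, e.g., [9]. Scale the prices $p_k=\lambda_{d_k}$ so that the largest is one, and write $p_k=e^{-z_k}$. Note that $\sum_kp_k\ge1$. We divide the samples into $K$ groups by price, and move each group to the fastest link that it contains.

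For $K=1$ the new total is $N$, which is enough. For $K\ge2$, put $s=(\ln N)/K$ and $h=s+3$. Draw $\sigma$ uniformly from $[s-2K,\,s-K]$, and cut the $z$-axis at the points
$$\xi_i=\sigma+(i-1)h,\qquad 1\le i\le K-1.$$

- If $z_k<\xi_1$, the new price is at most $1\le e^{s-K}p_k$.
- Since $\xi_{K-1}\ge(K-1)s+K-6$, the samples with $z_k\ge\xi_{K-1}$ together cost at most $Ne^{-\xi_{K-1}}\le e^{s+6-K}$.
- If $\xi_i\le z_k<\xi_{i+1}$, the new price is at most $p_k\,e^{(z_k-\sigma)\bmod h}$.

An interval of length $K$ is covered by $\lceil K/h\rceil$ intervals of length $h$. Hence, for each $k$,
$$\mathsf E\,e^{(z_k-\sigma)\bmod h}\le\frac{\lceil K/h\rceil}K\,e^h\le e^{s+3}\Big(\frac1K+\frac1h\Big).$$
For some $\sigma$, the total price therefore grows by a factor of at most
$$e^s\Big[(1+e^6)e^{-K}+e^3\Big(\frac1K+\frac1h\Big)\Big].$$
This is at most $130\,\Psi(N,K)$, because $Ke^{-K}\le2e^{-2}$ and $1/h\le K/(K+\ln N)$.

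For the second claim, cut the prices at $(1+\varepsilon)^{-i}$, $1\le i\le K-1$. The cheapest group costs at most $N(1+\varepsilon)^{1-K}\le\varepsilon$ in total. Every other price grows by a factor of at most $1+\varepsilon$. ∎

### C. Proof of Lemma 3

We use the variational form of a Gaussian conditional variance, familiar from the correspondence between Gaussian estimation and splines [10].

The samples of age at least $D$ reveal the noise of age at least $D$, so that noise may be set to zero. Write $h(a)=y_{t-a}$ for $a\ge-1$, and $\nabla h(a)=h(a)-h(a+1)$. The remaining noise vectors correspond bijectively to sequences $h$ that vanish for $a\ge D$, through $\omega_{t-a}=\nabla^mh(a)$. Moreover,
$$z_{t+1}=\sum_{a\ge-1}\pi(a)h(a),\qquad \pi(a)=\binom{a+r}{r-1},$$
and $\pi(a)$ is of order $(a+2)^{r-1}$.

The conditional variance of a linear form in a standard Gaussian vector is its squared norm on the kernel of the observations. Thus
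$$\varphi(S)=\max\Big\{\frac{\big(\sum_a\pi(a)h(a)\big)^2}{\|\nabla^mh\|_2^2}:\ h\ne0,\ h=0\text{ on }S\cup[D,\infty)\Big\}. \tag{11}$$

*The nested schedule.* Its average price is at most $2(M+1)E$. Let $h$ be feasible in (11) for $S=S_t$. Then $h$ vanishes for $a\ge\delta_M$. Divide the other ages into $\mathcal A_0=[-1,\delta_1)$ and $\mathcal A_i=[\delta_i,\delta_{i+1})$ for $1\le i<M$.

Fix $a\in\mathcal A_i$, and put
$$\ell=(m+1)g_i,\qquad s(a)=\sum_{j=a}^{a+\ell}|\nabla^mh(j)|.$$
By (6), the interval $[a,a+\ell]$ contains $m$ zeros of $h$ spaced $g_i$ apart. For $i=0$ this uses $\delta_0=g_0$.

Let $p$ be the polynomial of degree less than $m$ that agrees with $h$ at $a,\dots,a+m-1$. Summing differences $m$ times gives $|h-p|\le\ell^{m-1}s(a)$ on the interval. The same bound holds for $|p|$ at the $m$ zeros. The Lagrange basis polynomials for these zeros are bounded by $(m+1)^{m-1}$ on the interval. Therefore
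$$|h(a)|=|p(a)|\lesssim g_i^{m-1}s(a).$$

Let $\mathcal A_i^+$ be $\mathcal A_i$ extended on the right to $(m+2)\delta_{i+1}$. Since $g_i\le\delta_{i+1}$, it contains all the intervals just used. Summing over $a$ and applying the Cauchy–Schwarz inequality gives
$$\sum_{a\in\mathcal A_i}\pi(a)|h(a)|\lesssim\delta_{i+1}^{r-1}g_i^m\sum_{j\in\mathcal A_i^+}|\nabla^mh(j)|\lesssim\sqrt E\,\Big(\sum_{j\in\mathcal A_i^+}|\nabla^mh(j)|^2\Big)^{1/2}.$$
Since $\delta_{i+1}\ge4\delta_i$, each age belongs to a bounded number of the sets $\mathcal A_i^+$. Another application of Cauchy–Schwarz, now over $i$, yields $\varphi(S_t)\lesssim ME$.

*Schedules with unused classes.* Put $\beta=\gamma^{1/(2m+1)}$, so that $G=\beta^{2m}=\gamma/\beta$. For $i<M$ let $\ell_i=\lceil\beta g_i/2\rceil$, and note that $\ell_i\le\beta g_i$.

The assumption on $r$ and $m$ gives $\beta\le b^{2m}$, and hence $\ell_i\le\lceil\delta_{i+1}/2\rceil$. The range of ages $[\lfloor\delta_{i+1}/2\rfloor,\delta_{i+1})$ therefore contains at least $\delta_{i+1}/(4\ell_i)$ disjoint blocks of $\ell_i$ consecutive ages. Fix such blocks for every $i<M$. The ranges for different $i$ are disjoint. Call a block *empty* at time $t$ if it does not meet $S_t$.

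On a block $\mathcal B=\{a_0+1,\dots,a_0+\ell_i\}$, consider the sequence
$$h(a_0+j)=\big(j(\ell_i+1-j)\big)^m,$$
extended by zero. It samples a $C^{m-1}$ piecewise polynomial whose $m$th derivative is $O(\ell_i^m)$. Thus $\|\nabla^mh\|_2^2\lesssim\ell_i^{2m+1}$, while $\sum\pi h\gtrsim\delta_{i+1}^{r-1}\ell_i^{2m+1}$. Rescale it to $h_{\mathcal B}$ with $\|\nabla^mh_{\mathcal B}\|_2=1$, and put $\mu_{\mathcal B}=\sum\pi h_{\mathcal B}$. Then
$$\mu_{\mathcal B}^2\gtrsim\delta_{i+1}^{2r-2}\,\ell_i^{2m+1}.$$

Insert into (11) the sum of $\mu_{\mathcal B}h_{\mathcal B}$ over all empty blocks. At any age, at most $m+1$ of the sequences $\nabla^mh_{\mathcal B}$ are nonzero. Hence
$$\varphi(S_t)\ge\frac1{m+1}\sum_{\mathcal B\text{ empty}}\mu_{\mathcal B}^2\ \gtrsim\ EG\sum_{i<M}e_i(t), \tag{12}$$
where $e_i(t)$ is the fraction of empty blocks in the $i$th range.

Let $\rho_j$ be the frequency of class $j$, and let bars denote time averages. If class $i<M$ is unused, only classes $j<i$ can deliver a sample whose age lies in the $i$th range. A union bound gives
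$$1-\bar e_i\le\ell_i\sum_{j<i}\rho_j.$$
Also $G\ell_i\le g_{i-1}$ for $i\ge1$, and $\sum_{i>j}g_{i-1}\le2g_j$. If $U'$ classes below $M$ are unused, it follows that
$$U'EG\le EG\sum_{i<M}\bar e_i+2\sum_j\rho_jEg_j\lesssim J.$$
The last step uses (12) and the definition of the prices.

If class $M$ is unused, every sample costs at least $E\gamma\ge EG$, so $J\ge EG$. Together these bounds give $J\gtrsim UEG$. ∎

### D. Proof of Proposition 1

Passing to a sufficient statistic, we may take $y=x+v$ with $V\in[0,\infty]$. The case $V=0$ is Theorem 1. If $V=\infty$ or $A=0$, then $f$ is constant and link $D$ alone is optimal. Changing the sign of alternate samples does not affect variances, so assume $A>0$.

Write $\bar S=S\cup[D,\infty)$. Then
$$\frac1{\Sigma(S)}=\inf\Big\{\sum_{j\ge0}\frac{(h_j-Ah_{j+1})^2}W+\sum_{j\in\bar S}\frac{h_j^2}V\Big\},$$
where the infimum is over finitely supported $h$ with $h_0=1$. Indeed, for a process started at zero in the past, this quadratic form is the posterior precision of the path. The formula follows by moving the start to $-\infty$, since the scalar filter converges to its unique steady state.

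Substitute $h_j=\theta^j\psi_j$, where $\theta=\min(A,1/A)$. When $A<1$, first use the identity
$$(h_j-Ah_{j+1})^2=(h_{j+1}-Ah_j)^2+(1-A^2)(h_j^2-h_{j+1}^2).$$
In both cases we obtain
$$\frac1{\Sigma(S)}=\iota+\inf_{\psi_0=1}\Big\{\sum_{j\ge1}\frac{(\psi_j-\psi_{j-1})^2}{q_j}+\sum_{j\in\bar S}\nu_j\psi_j^2\Big\}.$$
Here $\iota=\max(1-A^2,0)/W$, the numbers $q_j\ge W$ do not depend on $S$, and $\nu_j=\theta^{2j}/V$ is nonincreasing.

For $H\ge0$ put $\sigma_H=q_1+\dots+q_H$ and $\nu(S)=\sum_{j\in\bar S,\,j\le H}\nu_j$. Then
$$\iota+\frac14\min\Big\{\frac1{\sigma_H},\,\nu(S)\Big\}\le\frac1{\Sigma(S)}\le\iota+\frac1{\sigma_{H+1}}+\nu(S). \tag{13}$$
For the upper bound, take $\psi_j=\max(1-\sigma_j/\sigma_{H+1},0)$. For the lower bound, either $\psi_j\ge1/2$ for all $j\le H$, or Cauchy–Schwarz bounds the first sum below by $1/(4\sigma_H)$.

Consider an optimal periodic schedule, with average variance $\bar e$, average price $\bar\lambda$ and link frequencies $\rho_d$. If $\iota\ge1/(8\bar e)$, link $D$ alone has variance at most $8\bar e$ and price at most $\bar\lambda$, which suffices.

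Otherwise, let $H$ be the largest index with $\sigma_H\le8\bar e$. Put $\chi_j=\min(1,4\bar e\nu_j)$ for $j\le H$, and $\chi_j=0$ for $j>H$. Let $X_d=\sum_{j\ge d}\chi_j$.

At least half of the time, $\Sigma(S_t)\le2\bar e$. At those times (13) gives $\nu(S_t)\ge1/(4\bar e)$, and so $\sum_{j\in\bar S_t}\chi_j\ge1$. Averaging over time yields $\sum_d\rho_dX_d\ge1/2$. The links with $X_d\ge1/4$ contribute at least $1/4$ to this sum. One of them therefore satisfies $\lambda_d\le4\bar\lambda X_d$.

Use that link every $g=\lceil X_d/2\rceil$ steps, and link $D$ otherwise. The average price is at most $8\bar\lambda+\lambda_D\le9\bar\lambda$. At every time, $\bar S_t$ contains an infinite progression of step $g$ that starts in $[d,d+g-1]$. Since $\chi_j$ is nonincreasing and at most one,
$$\sum_{j\in\bar S_t}\chi_j\ge\frac{X_d-(g-1)}g\ge\frac14.$$
Thus $\nu(S_t)\ge1/(16\bar e)$, and (13) gives $\Sigma(S_t)\le64\bar e$. Since $f(S)=PW+\tilde P\,\Sigma(S)$, the claim follows. ∎

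### E. Proof of Proposition 2

The upper bound is Lemma 2 with $N=T$, since earlier delivery does not increase any $\Sigma_t$.

For the lower bound, let $\lambda_d=b^{K+1-d}$. There are $b^K-1$ positive multiples of $K+1$ below $T$. Among them choose distinct *deadlines*, with $b^{d-1}$ deadlines of type $d$ for each $1\le d\le K$.

The plant has a register holding unit white noise $(\omega_k,\dots,\omega_{k-K})$. For each type $d$ it also has a shift register of length $T$, whose first cell receives $\omega_{k-d}+u^d_k$. Take $\Sigma_0=W$, $Q_1=0$ and $R=I$. For every deadline $t$ of type $d$, let $Q_2$ put weight $b^{K+1}$ on the cell that holds $\omega_{t-d}+u^d_t$ at time $T$. All other weights are zero.

A deadline $t$ of type $d$ contributes less than one to the LQG cost if $\omega_{t-d}$ is known at time $t$. Otherwise it contributes $b^{K+1}$. The variable is known exactly when a sample taken in $[t-d,t-1]$ has arrived by time $t$. These intervals are disjoint for different deadlines.

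For each deadline $t$ of type $d$, send $x_{t-d}$ on link $d$, and send all other samples on link $K+1$. This gives
$$J^T<Kb^K+T+b^K=(2K+2)b^K.$$

If a schedule omits a link $d\le K$, each deadline of type $d$ costs at least $b^{K+2-d}$, through either a faster link or the penalty. If it omits link $K+1$, every sample costs at least $b$. In both cases its cost is at least $b^{K+1}$. Hence
$$\frac{J_K^T}{J^T}>\frac b{2K+2}\ge\frac{T^{1/K}}{4(K+1)}.$$

Finally, replace $B$ by $[\,B\ \ \eta I\,]$, with $R$ again the identity. The plant becomes controllable, and by continuity of (2) the strict inequality persists for small $\eta>0$. Detectability holds because $A$ is nilpotent. ∎

## References

[1] D. Maity, M. H. Mamduhi, S. Hirche, K. H. Johansson, and J. S. Baras, "Optimal LQG control under delay-dependent costly information," *IEEE Control Systems Letters*; arXiv:1806.11206, 2018.

[2] M. H. Mamduhi, D. Maity, S. Hirche, J. S. Baras, and K. H. Johansson, "Delay-sensitive joint optimal control and resource management in multi-loop networked control systems," arXiv:2007.07634, 2020.

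[3] D. Maity and P. Tsiotras, "Optimal controller and quantizer selection for partially observable linear-quadratic-Gaussian systems," arXiv:1909.13609, 2019.

[4] Y. Huang and Q. Zhu, "Infinite-horizon linear-quadratic-Gaussian control with costly measurements," arXiv:2012.14925, 2020.

[5] M. K. C. Shisher and Y. Sun, "How does data freshness affect real-time supervised learning?" arXiv:2208.06948, 2022.

[6] L. Schenato, "Optimal estimation in networked control systems subject to random delay and packet drop," *IEEE Transactions on Automatic Control*, vol. 53, 2008.

[7] G. N. Rouskas, *Internet Tiered Services: Theory, Economics, and Quality of Service*. Springer, 2009.

[8] H. Nazerzadeh and R. S. Randhawa, "Near-optimality of coarse service grades for customer differentiation in queueing systems," *Production and Operations Management*, vol. 27, 2018.

[9] M. Goemans and J. Kleinberg, "An improved approximation ratio for the minimum latency problem," *Mathematical Programming*, vol. 82, 1998.

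[10] G. S. Kimeldorf and G. Wahba, "A correspondence between Bayesian estimation on stochastic processes and smoothing by splines," *Annals of Mathematical Statistics*, vol. 41, 1970.
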